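# Nonlinear Filtering: Exact Order of the Mean Particle Error on Path Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mean absolute error of the interacting (bootstrap) particle filter up to universal constants, for every number of particles and every time horizon. The error is averaged over observations generated by the model, and maximised over bounded functions of the signal path and the observations. Its order is the mean of the root of a scalar equation involving only exact conditional distributions. The upper bound holds for every hidden Markov model with observation densities. The lower bound holds for every such model whose initial law has no atoms. No mixing, moment or boundedness condition is imposed on the model. For fixed observations we give a version with a remainder term.

KEYWORDS: nonlinear filtering, interacting particle systems, two-sided error bounds, likelihood ratios, genealogies

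AMS SUBJECT CLASSIFICATION: 60G35, 60G42, 62M20, 65C35, 93E11

## 1. Introduction

Consider a Markov signal $X$ with values in a standard Borel space $S$, and observations $Y$ with values in another such space:

$$X_0\sim\nu,\qquad X_n\sim K_n(X_{n-1},dx),\qquad Y_n\sim g_n(X_n,y)\,dy,\qquad n\ge1. \tag{1.1}$$

Here $dy$ is a $\sigma$-finite measure, the densities $g_n$ are jointly measurable and finite, and the $Y_n$ are independent given $X$. Let $\pi_n$ be the law of $(X_0,\dots,X_n)$ given $Y^n=(Y_1,\dots,Y_n)$. The interacting particle filter [5, 11] approximates $\pi_n$ by the empirical measure $\widehat\pi_n^N$ of $N$ particles, taken with their ancestral lines.

The main theorem of Del Moral [5, Theorem 6.1] gives, for functions $f$ of the current state with $|f|\le1$,

$$\sup_{n\le T}\mathsf E\big(|\widehat\pi_n^Nf-\pi_nf|\ \big|\ Y\big)\le4\,e^{V_T/2}\Big(1-\Big(1-\frac1N\Big)^{T+1}\Big)^{1/2}. \tag{1.2}$$

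The quantity $V_T$, recalled in (4.3), is a sum of $T$ worst-case log-likelihood terms. It typically grows at least linearly in $T$, and it may be infinite.

We replace the right side of (1.2) by a quantity that also bounds the error from below. Put

$$\Lambda_T=\sum_{p=1}^T\frac{d\,\mathrm{Law}(X_p\mid Y^T)}{d\,\mathrm{Law}(X_p\mid Y^{p-1})}(X_p),$$

and let $\kappa_T\in(0,1]$ be the positive root of

$$\kappa^2=\mathsf E\big(\min(\Lambda_T/N,\ \kappa)\ \big|\ Y^T\big). \tag{1.3}$$

Theorem 6.1 below states that, for all $N,T\ge1$,

$$\frac1{18000}\,\mathsf E\kappa_T\ \le\ \sup_{|F|\le1}\mathsf E\big|\widehat\pi_T^NF-\pi_TF\big|\ \le\ 32\,\mathsf E\kappa_T . \tag{1.4}$$

The supremum runs over functions of the signal path and of $Y^T$. The upper bound holds for every model (1.1), and the lower bound holds whenever $\nu$ has no atoms. Since $\kappa_T\le e^{V_T/2}\sqrt{T/N}$, the upper bound contains the averaged form of (1.2), up to a constant.

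The lower bound concerns functions of the path. It applies to functions of $X_T$ when $X_T$ determines the past, and every model can be put in that form without changing $\kappa_T$ (Remark 6.1). When the filter forgets its past, functions of the current state can have a much smaller error, so (1.4) does not supersede time-uniform estimates for stable models.

Many improvements of (1.2) rest on stability. Time-uniform bounds under mixing are due to Del Moral and Guionnet [8], and variance bounds linear in $T$ to Cérou, Del Moral and Guyader [1]. Ergodicity, drift or local minorisation conditions are used in [9, 12, 17, 18]. Del Moral and Gerber [7] control whole trajectories when the likelihoods confine the filter. Marion, Mathews and Schmidler [15] treat samplers with bounded weights and mixing kernels. The central limit theorem [4, 6] gives the exact error, but only as $N\to\infty$ in a fixed model with finite variances.

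Three works are closer to ours.

- Chatterjee and Diaconis [3] showed that the sample size for one step of importance sampling is governed by the likelihood ratio at a point drawn from the target. We use their idea of truncating this ratio.
- For $T=1$, equation (1.3) is an uncentred form of the equation by which Klass [13] estimates the absolute mean of a sum of independent variables.
- Golowich et al. [10] bound the bias of sequential Monte Carlo by sums over time of square roots of $\chi^2$ divergences, or of tail probabilities of similar ratios. Their lower bounds concern worst-case examples.

We know of no published estimate for the particle filter that is two-sided, model by model, with universal constants.

Sections 2 and 3 describe the filter and the particle system on path space. Section 4 studies $\kappa_T$ and computes its order in examples. Section 5 contains the two main arguments. For the upper bound, the likelihood martingale of [5] is stopped in two different filtrations. For the lower bound, we show that the paths on which $\Lambda_T$ is large can be carried by only a few families of particles. The algorithm must then either underweight these paths or give large weights to a few families, and each failure is detected by a test function. The theorems are stated and proved in Section 6.

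## 2. The filtering equation on path space

### 2.1. Notation

We write $x_{0:n}=(x_0,\dots,x_n)$, $a\wedge b=\min(a,b)$ and $\mu F=\int F\,d\mu$, and we set $0\cdot\infty=0$. Functions of a path are also regarded as functions of its extensions. The kernels act on paths by

$$K_nF(x_{0:n-1})=\int K_n(x_{n-1},dx_n)\,F(x_{0:n}),\qquad(\mu K_n)F=\mu(K_nF).$$

Let $\mathcal B_n$ be the set of measurable functions of $(x_{0:n},Y^n)$ with values in $[-1,1]$. The dependence on $Y^n$ is left implicit.

Let $\psi(t)=t^2$ for $|t|\le1$ and $\psi(t)=2|t|-1$ otherwise. This function is even, convex and 2-Lipschitz, and

$$2t-1\le\psi(t)\le2|t|,\qquad\psi(a+b)\le a^2+2|b|. \tag{2.1}$$

### 2.2. Bayes' formula

Starting from $\pi_0=\nu$, we have

$$\eta_n=\pi_{n-1}K_n,\qquad\bar g_n(x_n)=\frac{g_n(x_n,Y_n)}{\eta_n(g_n(\cdot,Y_n))},\qquad\pi_nF=\eta_n(\bar g_nF). \tag{2.2}$$

The measure $\eta_n$ is the law of $X_{0:n}$ given $Y^{n-1}$, and $y\mapsto\eta_n(g_n(\cdot,y))$ is the density of $Y_n$ given $Y^{n-1}$. A sequence of observations is called *admissible* if all the denominators in (2.2) are positive and finite. Almost every sequence is admissible, and we consider no others.

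## 3. Interacting particle systems

### 3.1. The algorithm

Draw $\xi_1^1,\dots,\xi_1^N$ independently from $\eta_1$. Given the paths $\xi_n^i\in S^{n+1}$, set

$$m_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i},\qquad\pi_n^NF=\frac{m_n^N(\bar g_nF)}{m_n^N(\bar g_n)}.$$

If all the weights vanish, we use equal weights. The next generation is produced in two stages.

**Selection.** Independently for each $i$, choose a parent index according to the weights of $\pi_n^N$, and let $\widehat\xi_n^i$ be the path of that parent.

**Exploration.** Independently extend each $\widehat\xi_n^i$ by one step of $K_{n+1}$, obtaining $\xi_{n+1}^i$.

The end points of these paths are the particles of [5]. The estimate of $\pi_n$ is $\widehat\pi_n^N=N^{-1}\sum_i\delta_{\widehat\xi_n^i}$.

The particle $\xi_1^j$ and its descendants form *family* $j$. This grouping is used for variance estimation by Chan and Lai [2]. For a horizon $T$, let $w_j$ be the proportion of the $\widehat\xi_T^i$ that belong to family $j$, and let $\|w\|=(\sum_jw_j^2)^{1/2}$.

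### 3.2. The stochastic basis

Let $\mathsf P_{[y]}$ be the law of the particle system for fixed observations $y$, and $\mathsf P$ the joint law of signal, observations and particles. Let $\beta_n$ be generated by $\xi_1,\dots,\xi_n$ and the parent indices that produced them, with $\beta_0$ trivial. Put $\mathcal F_n=\sigma(Y^n)\vee\beta_n$.

The restriction of $\mathsf P_{[y]}$ to $\beta_n$ depends only on $y^{n-1}$. Under $\mathsf P_{[y]}$ and given $\beta_{n-1}$, the $\xi_n^i$ are independent with law

$$\mu_n=\pi_{n-1}^NK_n,\qquad\pi_0^N=\nu.$$

The errors to be estimated are

$$\mathcal D_n^N=\sup_{F\in\mathcal B_n}\mathsf E|\widehat\pi_n^NF-\pi_nF|,\qquad\mathcal D_n^N(y)=\sup_{F\in\mathcal B_n}\mathsf E_{[y]}|\widehat\pi_n^NF-\pi_nF|.$$

## 4. Likelihood ratios

### 4.1. Recursive formulas

Fix the observations. For $F\ge0$ on $S^{n+1}$ define

$$Q_{n,n}F=\bar g_nF,\qquad Q_{p,n}F=\bar g_p\,K_{p+1}Q_{p+1,n}F\quad(1\le p<n). \tag{4.1}$$

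Backward induction and (2.2) give, for every function $\varphi\ge0$ of $x_{0:p}$,

$$\eta_p(\varphi\,Q_{p,n}F)=\pi_n(\varphi F). \tag{4.2}$$

The function $h_{p,n}=Q_{p,n}1$ depends only on $x_p$, and is denoted $g_{n/p-1}$ in [5]. By (4.2), $\Lambda_n=\sum_{p\le n}h_{p,n}(X_p)$.

In this notation the quantity in (1.2) is

$$V_n=\sum_{p=1}^n\log\sup_xK_p(\bar g_p^2)(x). \tag{4.3}$$

Its terms are nonnegative because $\eta_p\bar g_p=1$. Jensen's inequality gives $h_{p,n}^2\le\bar g_p^2K_{p+1}(h_{p+1,n}^2)$. Iterating, we get

$$\mathsf E(\Lambda_n\mid Y^n)=\sum_{p=1}^n\eta_p(h_{p,n}^2)\le n\,e^{V_n}. \tag{4.4}$$

### 4.2. The error scale

Set

$$\lambda_n(x_{0:n})=\frac1N\sum_{p=1}^nh_{p,n}(x_p),\qquad\theta_n=\pi_n(1\wedge\lambda_n).$$

By (4.2), $0<\lambda_n<\infty$ holds $\pi_n$-a.s. The function $t\mapsto t^{-2}\pi_n(\lambda_n\wedge t)$ is continuous and strictly decreasing. It tends to infinity at $0$ and is at most $1$ at $t=1$. Hence there is a unique $\kappa_n\in(0,1]$ with

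$$\kappa_n^2=\pi_n(\lambda_n\wedge\kappa_n), \tag{4.5}$$

and $\kappa_n$ is a measurable function of $Y^n$. This is equation (1.3). If $\Lambda_n$ is determined by the observations, then $\kappa_n=1\wedge\sqrt{\Lambda_n/N}$.

**Lemma 4.1.** *For all $n,N\ge1$,*

$$\theta_n\le\kappa_n\le\sqrt{\theta_n},\qquad\theta_n\ge\frac n{n+N},\qquad\kappa_n\ge\frac12\Big(1\wedge\sqrt{\frac nN}\Big).$$

*Moreover $N\kappa_n^2\le\mathsf E(\Lambda_n\mid Y^n)$, and $N\kappa_n^2$ converges to this possibly infinite value as $N\to\infty$.*

*Proof.* Since $\kappa_n\le1$, we have $\kappa_n^2\le\theta_n$ and $\kappa_n=\pi_n(1\wedge\lambda_n/\kappa_n)\ge\theta_n$.

By (4.2), $\pi_n(1/h_{p,n})\le1$. The inequality between harmonic and arithmetic means then gives $\pi_n(1/\lambda_n)\le N/n$. By Jensen's inequality,

$$\pi_n(\lambda_n\wedge t)\ge\pi_n\Big(\frac1{1/\lambda_n+1/t}\Big)\ge\frac1{N/n+1/t}.$$

The choice $t=1$ bounds $\theta_n$. The choice $t=\kappa_n$ gives $\kappa_n^2N/n+\kappa_n\ge1$, so either $\kappa_n\ge1/2$ or $\kappa_n^2\ge n/(2N)$.

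Finally, $N\kappa_n^2=\mathsf E(\Lambda_n\wedge N\kappa_n\mid Y^n)$ and $N\kappa_n\ge\sqrt N/2$. This proves the last assertion. □

**Example 4.1.** Here $\asymp$ denotes two-sided bounds with constants independent of $N$ and $T$.

1\. Let $X_n=aX_{n-1}+qW_n$ and $Y_n=X_n+W_n'$, where $X_0,W_n,W_n'$ are independent standard normal variables. Put $s_p^2=\mathrm{Var}(X_p\mid Y^T)/\mathrm{Var}(X_p\mid Y^{p-1})$. A Gaussian integral gives

$$\eta_p(h_{p,T}^2)=\frac1{s_p\sqrt{2-s_p^2}}\exp\Big(\frac{1-s_p^2}{2-s_p^2}\,\zeta_p^2\Big), \tag{4.6}$$

where $\zeta_p$ is a standard normal function of $Y^T$. The mean of (4.6) is $s_p^{-2}$.

Suppose $q\ne0$. Conditioning further on $X_{p+1}$ shows that $s_p^{-2}\le1+(a^2+q^2)(1+a^2/q^2)$. By Lemma 4.1, for every real $a$,

$$\mathsf E\kappa_T\asymp1\wedge\sqrt{T/N}.$$

In contrast, (4.6) with $T=p$, where $s_p^2\le1/(1+q^2)$, bounds each term of (4.3) away from zero. The factor $e^{V_T/2}$ in (1.2) therefore grows at least exponentially in $T$.

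2\. In the same model let $q=0$ and $|a|>1$. The precision of $X_0$ given $Y^n$ is $\sum_{k=0}^na^{2k}$, so $s_p^{-1}\asymp|a|^{T-p}$. The square root of (4.6) has mean at most $\sqrt{2/s_p}$, whence $\mathsf E\kappa_T\le\sum_p\sqrt{2/(Ns_p)}$.

Within one posterior standard deviation of the posterior mean we have $h_{1,T}\ge1/(2s_1)$. So (4.5) gives $2\kappa_T^2\ge\kappa_T\wedge(2Ns_1)^{-1}$. Together these bounds give

$$\mathsf E\kappa_T\asymp1\wedge\sqrt{|a|^T/N}.$$

3\. Let the $X_n$ be independent and uniform on $\mathbf R/\mathbf Z$, observed in additive noise with density $g(v)\propto|v|^{-\gamma}$ on $0<|v|\le1/2$, where $1/2<\gamma<1$. Then $V_T=\infty$.

Given $Y$, the terms $g(Y_p-X_p)$ of $\Lambda_T$ are independent, with tails of order $t^{-\alpha}$, where $\alpha=(1-\gamma)/\gamma$. Using $1\wedge u\asymp1-e^{-u}$ and independence in (4.5), we get $\kappa_T\asymp1\wedge T(N\kappa_T)^{-\alpha}$. That is,

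$$\kappa_T\asymp1\wedge\frac{T^\gamma}{N^{1-\gamma}}.$$

## 5. Mean error estimates

### 5.1. Stopped martingales

Following [5], let $U_0=1$ and $U_n=\prod_{p\le n}m_p^N(\bar g_p)$. The identity

$$U_n\,\pi_n^NF=U_{n-1}\,m_n^N(\bar g_nF) \tag{5.1}$$

holds even when all the weights vanish. Write $\Gamma_n(F)=U_n\pi_n^NF-\pi_nF$. Since $\pi_n^NF-\pi_nF=\Gamma_n(F)-\Gamma_n(1)\,\pi_n^NF$, we have

$$|\pi_n^NF-\pi_nF|\le|\Gamma_n(F)|+|\Gamma_n(1)|,\qquad F\in\mathcal B_n. \tag{5.2}$$

The next two lemmas are essentially known; see [5, Section 5.1] and [6, Chapter 7]. We include proofs because the densities may vanish or be unbounded.

**Lemma 5.1.** *For $\varphi\ge0$ we have $\mathsf E_{[y]}(U_{p-1}\mu_p\varphi)=\eta_p\varphi$. For fixed $n$ and bounded $F$ on $S^{n+1}$, the process*

$$M_0(F)=\pi_nF,\qquad M_p(F)=U_{p-1}\,m_p^N(Q_{p,n}F)\quad(1\le p\le n)$$

*is a $(\mathsf P_{[y]},\beta_p)$-martingale. It satisfies $M_n(F)=U_n\pi_n^NF$ and*

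$$M_p(F)-M_{p-1}(F)=U_{p-1}\,(m_p^N-\mu_p)(Q_{p,n}F). \tag{5.3}$$

*Proof.* For $p\ge2$, (5.1) gives $U_{p-1}\mu_p\varphi=U_{p-2}\,m_{p-1}^N(\bar g_{p-1}K_p\varphi)$. Conditioning on $\beta_{p-2}$ replaces $m_{p-1}^N$ by $\mu_{p-1}$. The first assertion follows by induction from $\mu_1=\eta_1$.

For $F\ge0$, the same identity with $\varphi=Q_{p,n}F$ reads $M_{p-1}(F)=U_{p-1}\mu_p(Q_{p,n}F)$. For $p=1$ this is (4.2). All these variables have mean $\pi_nF<\infty$, so the remaining assertions follow. Signed $F$ are handled by linearity. □

**Lemma 5.2.** *If $F\in\mathcal B_k$, then $(\Gamma_n(F))_{n\ge k}$ is a $(\mathsf P,\mathcal F_n)$-martingale. In particular, so is $(U_n)_{n\ge0}$.*

*Proof.* Let $n>k$ and assume $F\ge0$. Given $\mathcal F_{n-1}$, the variable $Y_n$ is independent of $\xi_n$ and has density $\eta_n(g_n(\cdot,y))$. Hence $\pi_nF$ is a martingale, and by (5.1)

$$\mathsf E(U_n\pi_n^NF\mid\mathcal F_{n-1})\le U_{n-1}\int\mu_n(g_n(\cdot,y)F)\,dy=U_{n-1}\pi_{n-1}^NF.$$

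By Lemma 5.1 both sides have mean $\mathsf E\,\pi_kF$, so they are equal almost surely. □

Now let $\tau=\inf\{p\ge1:U_p>2\}$. With $M$ the martingale of horizon $n$, put

$$D_n(F)=M_{\tau\wedge n}(F)-\pi_nF.$$

On $\{\tau\ge n\}$ we have $D_n(F)=\Gamma_n(F)$.

**Proposition 5.1.** *For every admissible $y$ and every $F\in\mathcal B_n$,*

$$\mathsf E_{[y]}|D_n(F)|\le3\kappa_n,\qquad\mathsf E_{[y]}\psi(D_n(F))\le4\theta_n.$$

*Proof.* Let $t>0$ and $A=\{\lambda_n\le t\}$, and split $F=F1_A+F1_{A^c}$.

The event $\{\tau\ge p\}$ belongs to $\beta_{p-1}$, and on it $U_{p-1}^2\le2U_{p-1}$. Also $(Q_{p,n}(F1_A))^2\le h_{p,n}\,Q_{p,n}1_A$. Therefore (5.3), Lemma 5.1 and (4.2) give

$$\mathsf E_{[y]}D_n(F1_A)^2\le\frac2N\sum_{p=1}^n\mathsf E_{[y]}\big(U_{p-1}\mu_p(h_{p,n}Q_{p,n}1_A)\big)=2\pi_n(\lambda_n1_A).$$

For the other part, $|D_n(F1_{A^c})|\le M_{\tau\wedge n}(1_{A^c})+\pi_n(A^c)$, and so

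$$\mathsf E_{[y]}|D_n(F1_{A^c})|\le2\pi_n(A^c).$$

Take $t=\kappa_n$ and write $b=\pi_n(\lambda_n1_A)$. Equation (4.5) says that $b/\kappa_n+\pi_n(A^c)=\kappa_n$. Since $\sqrt{2b}\le\kappa_n/4+2b/\kappa_n$,

$$\mathsf E_{[y]}|D_n(F)|\le\sqrt{2b}+2\pi_n(A^c)\le\tfrac94\kappa_n.$$

Taking $t=1$ instead and using (2.1), we get $\mathsf E_{[y]}\psi(D_n(F))\le2\pi_n(\lambda_n1_A)+4\pi_n(A^c)\le4\theta_n$. □

After averaging over the observations, the stopping can be removed at the cost of a constant factor.

**Proposition 5.2.** *Let $\sigma\ge1$ be a bounded stopping time of the observations, and let $F_n\in\mathcal B_n$ for each $n$. Then*

$$\mathsf E|\Gamma_\sigma(F_\sigma)|\le15\,\mathsf E\kappa_\sigma,\qquad\mathsf E\,\psi(\Gamma_\sigma(F_\sigma))\le28\,\mathsf E\theta_\sigma.$$

*Proof.* Under $\mathsf P_{[y]}$ the time $\sigma$ is constant, so Proposition 5.1 applies with $n=\sigma$. Let $B=\{\tau<\sigma\}$ and $b=\mathsf E((U_\sigma-1)1_B)$.

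We compute $b$ by optional stopping in two ways. Lemma 5.2 gives

$$b=\mathsf E((U_\tau-1)1_B)\ge\mathsf P(B).$$

Lemma 5.1, applied for each $y$, gives $b=\mathsf E(D_\sigma(1)1_B)$. By (2.1) and Proposition 5.1,

$$b\le2b-\mathsf P(B)\le\mathsf E\,\psi(D_\sigma(1))\le4\,\mathsf E\theta_\sigma.$$

Hence $\mathsf E((U_\sigma+1)1_B)=b+2\mathsf P(B)\le12\,\mathsf E\theta_\sigma$.

Outside $B$ we have $\Gamma_\sigma(F_\sigma)=D_\sigma(F_\sigma)$, and on $B$ we have $|\Gamma_\sigma(F_\sigma)|\le U_\sigma+1$. Both assertions now follow from Proposition 5.1, together with $\theta_\sigma\le\kappa_\sigma$ and $\psi(t)\le2|t|$. □

### 5.2. Counting families

Let $\phi(v)=1-e^{-v}$, with $\phi(\infty)=1$. We use two elementary inequalities:

$$\phi(v)\le\frac v{1+v/2}\quad(v\ge0),\qquad1-\Big(1-\frac sN\Big)^N\le\Big(1+\frac1N\Big)\phi(s)\quad(0\le s\le N). \tag{5.4}$$

The first is equivalent to $\tanh(v/2)\le v/2$. The second follows from $e^s(1-s/N)^N\ge(1-s^2/N^2)^N\ge1-s^2/N$ and $s^2\le e^s-1$.

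Define the decreasing events

$$H_p=\{U_q\ge1/2\ \text{ for all }q<p\}.$$

The next lemma is modelled on Lyons' bound for percolation probabilities on a tree in terms of capacity [14]. Here the families interact, and the second inequality in (5.4) accounts for this.

**Lemma 5.3.** *Fix an admissible $y$, a time $1\le n\le N$, a number $t>0$ and a measurable $G:S^{n+1}\to[0,1]$. Put*

$$\ell_0=0,\qquad\ell_p(x_{0:p})=\frac1N\sum_{q=1}^pQ_{q,n}G(x_{0:q}).$$

*Let $Z$ be the number of families having a member $\xi_n^i$ with $\ell_n(\xi_n^i)\ge t$. Then*

$$\mathsf E_{[y]}(Z1_{H_n})\le\frac{4e}t\,\pi_nG.$$

*Proof.* Define $\beta_{p-1}$-measurable random functions on $S^{p+1}$ by

$$u_p=\frac{U_{p-1}}N\,Q_{p,n}G,\qquad v_p=\begin{cases}4u_p/(t-\ell_p)&\text{if }\ell_p<t,\\ \infty&\text{otherwise.}\end{cases}$$

We claim that, on $H_p$,

$$\phi(v_p)\le\frac{4u_p}{t-\ell_{p-1}}\qquad\text{wherever }\ell_{p-1}<t. \tag{5.5}$$

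Let $d=t-\ell_{p-1}$. If $2u_p\ge d$, the right side exceeds $1$. Otherwise we use $\ell_p-\ell_{p-1}=u_p/U_{p-1}\le2u_p$. This gives $v_p\le4u_p/(d-2u_p)$, and the first inequality in (5.4) yields (5.5).

Let $\Sigma_p^j$ be the sum of $v_p(\xi_p^i)$ over the members of family $j$ at time $p$. At time $1$ each family has one member, so by (5.5) and (4.2)

$$\mathsf E_{[y]}\sum_j\phi(\Sigma_1^j)=N\eta_1(\phi(v_1))\le\frac4t\,\pi_nG. \tag{5.6}$$

Let $2\le p\le n$, and work on $H_p\in\beta_{p-1}$. Each new particle independently chooses parent $i$ with probability $U_{p-2}\,\bar g_{p-1}(\xi_{p-1}^i)/(NU_{p-1})$. Consequently

$$\mathsf E_{[y]}\big(e^{-\Sigma_p^j}\mid\beta_{p-1}\big)=\Big(1-\frac{s_j}N\Big)^N,\qquad s_j=\frac{U_{p-2}}{U_{p-1}}\sum_{i\text{ in family }j}\big(\bar g_{p-1}K_p\phi(v_p)\big)(\xi_{p-1}^i),$$

with $0\le s_j\le N$.

By (4.1) we have $(U_{p-2}/U_{p-1})\,\bar g_{p-1}K_pu_p=u_{p-1}$. If every member of family $j$ has $\ell_{p-1}<t$, then (5.5) gives $s_j\le\Sigma_{p-1}^j$. Otherwise $\Sigma_{p-1}^j=\infty$ and the same inequality holds. Using the second inequality in (5.4) and $H_p\subset H_{p-1}$, we obtain

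$$\mathsf E_{[y]}\Big(1_{H_p}\sum_j\phi(\Sigma_p^j)\Big)\le\Big(1+\frac1N\Big)\,\mathsf E_{[y]}\Big(1_{H_{p-1}}\sum_j\phi(\Sigma_{p-1}^j)\Big).$$

Each family counted by $Z$ has $\phi(\Sigma_n^j)=1$. The lemma follows from (5.6) and $(1+1/N)^{n-1}\le e$. □

We apply this lemma to the level sets of the test function

$$\Phi_n=1\wedge\frac{\lambda_n}{\kappa_n}\in\mathcal B_n,$$

which satisfies $\pi_n\Phi_n=\kappa_n$ by (4.5). The passage through level sets resembles the truncation proof of capacitary inequalities in Maz'ya [16].

**Proposition 5.3.** *Let $1\le n\le T\wedge N$, and let $y$ be admissible with $\mathsf P_{[y]}(H_n)\ge1/2$. Then*

$$\pi_T\Phi_n\le4\,\mathsf E_{[y]}|\widehat\pi_T^N\Phi_n-\pi_T\Phi_n|+80\,\mathsf E_{[y]}\|w\|.$$

*Proof.* Let $a_j$ be the largest value of $\Phi_n(\xi_n^i)$ in family $j$, with $a_j=0$ if the family is extinct at time $n$. Fix $0<s<1$, and apply Lemma 5.3 with $t=s\kappa_n/2$ and $G=1_{\{\lambda_n\ge t\}}$.

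If $N^{-1}\sum_{q\le p}h_{q,n}(x_q)\ge t$, then $G=1$ on every extension of $x_{0:p}$, and so $Q_{p,n}G(x_{0:p})=h_{p,n}(x_p)$. The remaining indices $p$ form an initial segment and contribute less than $t$ to $\lambda_n$. Thus $\ell_n\ge\lambda_n-t$.

A family with $a_j\ge s$ has a member with $\lambda_n\ge2t$, hence with $\ell_n\ge t$. Therefore

$$\mathsf E_{[y]}\big(1_{H_n}\#\{j:a_j\ge s\}\big)\le\frac{8e}{s\kappa_n}\,\pi_n(\lambda_n\ge s\kappa_n/2).$$

Multiplying by $2s$ and integrating over $(0,1)$ gives

$$\mathsf E_{[y]}\Big(1_{H_n}\sum_ja_j^2\Big)\le\frac{16e}{\kappa_n}\,\pi_n\Big(1\wedge\frac{2\lambda_n}{\kappa_n}\Big)\le32e<100.$$

By Markov's inequality, the event $H_n\cap\{\sum_ja_j^2\le400\}$ has probability at least $1/4$.

Every $\widehat\xi_T^i$ extends a time-$n$ member of its own family. On this event we therefore have $\widehat\pi_T^N\Phi_n\le\sum_jw_ja_j\le20\|w\|$, and hence

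$$\pi_T\Phi_n\le|\widehat\pi_T^N\Phi_n-\pi_T\Phi_n|+20\|w\|.$$

The left side is constant under $\mathsf P_{[y]}$. Integrating over the event completes the proof. □

It remains to show that large family weights cause an error.

**Lemma 5.4.** *If $\nu$ has no atoms, then $\mathsf E\|w\|\le\sqrt3\,\mathcal D_T^N$, and $\mathsf E_{[y]}\|w\|\le\sqrt3\,\mathcal D_T^N(y)$ for every admissible $y$.*

*Proof.* Partition $S$ into sets $C_1,\dots,C_r$ of $\nu$-measure $1/r$. For signs $\epsilon_1,\dots,\epsilon_r$, let $F_\epsilon(x_{0:T})=\epsilon_l$ when $x_0\in C_l$. We average over independent fair signs.

Except on an event of probability at most $N^2/r$, the $N$ families start in distinct cells. In that case $\widehat\pi_T^NF_\epsilon$ is a Rademacher sum with coefficients $w_j$. Its second moment is $\|w\|^2$ and its fourth moment is at most $3\|w\|^4$. By Hölder's inequality its absolute mean is at least $\|w\|/\sqrt3$.

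The absolute mean of $\pi_TF_\epsilon$ is at most $\max_l\pi_T(x_0\in C_l)^{1/2}$. Hence

$$\mathcal D_T^N\ge\frac1{\sqrt3}\Big(\mathsf E\|w\|-\frac{N^2}r\Big)-\mathsf E\max_l\pi_T(x_0\in C_l)^{1/2}.$$

The law of $x_0$ under $\pi_T$ is absolutely continuous with respect to $\nu$. By bounded convergence, the last term tends to zero as $r\to\infty$. The same argument applies under $\mathsf P_{[y]}$. □

## 6. Convergence theorems

We can now prove the main result.

**Theorem 6.1.** *For every model (1.1) and all $N,T\ge1$,*

$$\max_{1\le n\le T}\mathcal D_n^N\le32\,\mathsf E\kappa_T. \tag{6.1}$$

*If $\nu$ has no atoms, then also*

$$\mathcal D_T^N\ge\frac1{18000}\,\mathsf E\kappa_T. \tag{6.2}$$

*Proof.* Let $n\le T$ and $F\in\mathcal B_n$. Lemma 5.2 and Proposition 5.2 give

$$\mathsf E|\Gamma_n(F)|\le\mathsf E|\Gamma_T(F)|\le15\,\mathsf E\kappa_T.$$

By (5.2), $\mathsf E|\pi_n^NF-\pi_nF|\le30\,\mathsf E\kappa_T$. Given $\mathcal F_n$, the selection error $\widehat\pi_n^NF-\pi_n^NF$ is centred, with variance at most $1/N$. Lemma 4.1 gives $N^{-1/2}\le2\kappa_T$, and (6.1) follows.

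For (6.2), we apply Proposition 5.3 at the last time at which its hypotheses hold. Put $L=T\wedge N$. Let $\sigma$ be the first $n\in\{1,\dots,L-1\}$ such that $\mathsf P_{[Y]}(H_{n+1})<1/2$, and let $\sigma=L$ if there is none.

Since $\mathsf P_{[Y]}(H_{n+1})$ is a function of $Y^n$, this is a stopping time of the observations. Since $H_1$ is the sure event, we always have $\mathsf P_{[Y]}(H_\sigma)\ge1/2$.

The function $\Phi_\sigma$ belongs to $\mathcal B_T$. By the tower property,

$$\mathsf E\,\pi_T\Phi_\sigma=\mathsf E\,\pi_\sigma\Phi_\sigma=\mathsf E\kappa_\sigma.$$

Averaging Proposition 5.3 over the observations and using Lemma 5.4, we get

$$\mathsf E\kappa_\sigma\le(4+80\sqrt3)\,\mathcal D_T^N\le143\,\mathcal D_T^N. \tag{6.3}$$

It remains to compare $\kappa_\sigma$ with $\kappa_T$. On $\{\sigma<L\}$, the conditional probability given $Y$ that $\min_{q\le\sigma}U_q<1/2$ exceeds $1/2$. Doob's inequality for the martingale of Lemma 5.2, followed by Proposition 5.2, gives

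$$\mathsf P(\sigma<L)\le2\,\mathsf P\Big(\max_{q\le\sigma}|U_q-1|>\tfrac12\Big)\le4\,\mathsf E|U_\sigma-1|\le60\,\mathsf E\kappa_\sigma.$$

Hence $\mathsf E\kappa_L\le\mathsf E\kappa_\sigma+\mathsf P(\sigma<L)\le61\,\mathsf E\kappa_\sigma$.

Finally $\kappa_T\le2\kappa_L$: either $L=T$, or $L=N$ and $\kappa_L\ge1/2$ by Lemma 4.1. With (6.3) this gives $\mathsf E\kappa_T\le122\cdot143\,\mathcal D_T^N$, which proves (6.2). □

**Remark 6.1.** If $X_T$ determines $X_{0:T}$, as in the second part of Example 4.1, the supremum in $\mathcal D_T^N$ may be restricted to functions of $(x_T,Y^T)$.

Any model can be brought to this form by taking as its signal $X_n'=(\omega,X_0,\dots,X_n)$, with $\omega$ independent and uniform on $[0,1]$. The initial law then has no atoms, while $Y$, $\Lambda_T$ and $V_T$ are unchanged. Thus, even for functions of the current state and the observations, no general bound depending only on the joint law of $(Y,\Lambda_T,V_T)$ can improve (6.1) by more than a constant factor.

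Some condition on $\nu$ is needed in (6.2), since a deterministic signal is filtered without error.

The theorem identifies, up to a universal factor, the best constant in an averaged bound of the form (1.2) on path space.

**Corollary 6.1.** *Suppose that $\nu$ has no atoms, and let $B_T=\mathsf E\big(\mathsf E(\Lambda_T\mid Y^T)^{1/2}\big)\in(0,\infty]$. Then*

$$\frac{B_T}{18000}\le\liminf_{N\to\infty}\sqrt N\,\mathcal D_T^N\le\sup_{N\ge1}\sqrt N\,\mathcal D_T^N\le32\,B_T.$$

*In particular, $\mathcal D_T^N=O(N^{-1/2})$ if and only if $B_T<\infty$.*

*Proof.* Combine Theorem 6.1 with the last assertion of Lemma 4.1 and Fatou's lemma. □

The same estimates bound mean squares and deviation probabilities. We do not claim that the next bound has the exact order.

**Theorem 6.2.** *For every model (1.1), all $N\ge1$, $1\le n\le T$, $F\in\mathcal B_n$ and $\varepsilon>0$,*

$$\varepsilon^2\,\mathsf P\big(|\widehat\pi_n^NF-\pi_nF|>\varepsilon\big)\le\mathsf E(\widehat\pi_n^NF-\pi_nF)^2\le114\,\mathsf E\Big(1\wedge\frac{\Lambda_T}N\Big).$$

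*Proof.* Since $|\pi_n^NF-\pi_nF|\le2$, (5.2) and the convexity of $\psi$ give

$$(\pi_n^NF-\pi_nF)^2=4\psi\Big(\frac{\pi_n^NF-\pi_nF}2\Big)\le2\psi(\Gamma_n(F))+2\psi(\Gamma_n(1)).$$

By Lemma 5.2, Jensen's inequality and Proposition 5.2, the right side has mean at most $112\,\mathsf E\theta_T$. The selection error is orthogonal to $\pi_n^NF-\pi_nF$ and contributes at most $1/N\le2\,\mathsf E\theta_T$. Finally $\mathsf E\theta_T=\mathsf E(1\wedge\Lambda_T/N)$. The first inequality is Chebyshev's. □

Compared with [5, Theorem 6.3], this replaces $\varepsilon^{-4}$ by $\varepsilon^{-2}$ and removes the assumption $\mathsf EV_T<\infty$.

For a fixed sequence of observations, which need not come from the model, Lemma 5.2 is not available. A union bound takes its place and leaves a remainder.

**Theorem 6.3.** *Let $y$ be admissible and put $\rho=\sum_{n=1}^{T-1}\theta_n$. Then*

$$\mathcal D_T^N(y)\le8\,(\kappa_T+\rho).$$

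*If $\nu$ has no atoms and $\rho\le1/32$, then $\mathcal D_T^N(y)\ge\kappa_T/143$.*

*Proof.* On $\{\tau=n\}$ we have $D_n(1)>1$. Proposition 5.1 therefore gives $\mathsf P_{[y]}(\tau<T)\le4\rho$. On $\{\tau\ge T\}$ we use (5.2) with $\Gamma_T=D_T$, and elsewhere we bound the error by $2$. Adding the selection error, we obtain

$$\mathcal D_T^N(y)\le6\kappa_T+8\rho+N^{-1/2}\le8(\kappa_T+\rho).$$

Now let $\rho\le1/32$. Then $T\le N$, because $\theta_N\ge1/2$. If $U$ first leaves $[1/2,2]$ at time $n$, then $\tau\ge n$ and $\psi(D_n(1))\ge1/4$. Hence $\mathsf P_{[y]}(H_T^c)\le16\rho\le1/2$. Proposition 5.3 with $n=T$, together with Lemma 5.4, gives $\kappa_T\le143\,\mathcal D_T^N(y)$. □
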